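# How Far Can Noise Monotonicity Be Relaxed? A Rigidity Analysis for Agent-Specific Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Agent-specific effects measure how much of an action's effect passes through selected agents in a multi-agent Markov decision process (MMDP). Triantafyllou et al. (2024a) identify their counterfactual version under noise monotonicity. We ask what could replace it among *functional assumptions*, which restrict the structural function of a finite-valued variable and leave its noise distribution free.

We first derive a necessary condition, for interior time-steps of two-agent turn-based MMDPs with time-dependent dynamics and possibly unobserved parent configurations: the assumption must determine the joint law of any two potential responses from their own marginals. We then classify the assumptions that meet this condition. With at least three parent configurations, the only one that fits every conditional distribution is noise monotonicity, with one ordering per configuration. At generic distributions, any other must be monotonic along a tree.

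Our main result shows that trees offer little. If such an assumption fits a fraction $v$ of the conditional distributions of an $m$-valued variable, then on average over them it agrees with noise monotonicity, under fixed orderings, at all but $O(m\log(e/v))$ parent configurations. The bound does not depend on the number of configurations, and for binary variables it is optimal up to a constant factor.

## 1. Introduction

An audit of a multi-agent decision depends on assumptions about worlds that were never observed. Before holding an agent accountable on this basis, one should know which other assumptions the auditor could have made.

Take the sepsis setting of Triantafyllou et al. (2024a), where an AI proposes treatments and a clinician may override them. Their counterfactual agent-specific effect (cf-ASE) isolates the part of a proposal's effect that is due to the clinician's reaction. Computing it requires the joint law of a mechanism's outputs at several inputs, such as the clinician's decisions in two different patient states. They obtain this law from *noise monotonicity*: every structural function is non-decreasing in its noise, for a given ordering of its values.

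This assumption places no restriction on the noise distribution, fits every MMDP (their Lemma 4.5), and identifies cf-ASE (their Theorem 4.3). However, treatments and patient states have no evident total ordering, and their experiments show that the choice can matter. It would be useful to keep these three properties without an ordering, or at least to fit a sizeable share of MMDPs without one. We determine how far this is possible.

**A Necessary Condition.** (Section 3) We call a functional assumption *pairwise identifying* if it determines the joint law of two potential responses from their marginals. Suppose this fails at an interior time-step of a two-agent turn-based MMDP with time-dependent dynamics. Then two observationally equivalent models have cf-ASE equal to $0$ and $1$. Some parent configurations are unobserved in these models, but the query never visits them.

**Uniqueness.** (Section 4) For a variable with at least three parent configurations, a pairwise identifying functional assumption that fits every conditional distribution is noise monotonicity, with one ordering per configuration.

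**Trees.** (Section 4) If the assumption may be refutable, the noise can range over a tree instead of a line. Trees give identifying assumptions that no orderings can express. At generic distributions they are the only possibility.

**Stability.** (Section 5) A pairwise identifying functional assumption that fits a fraction $v$ of all conditional distributions differs from noise monotonicity at only $O(m\log(e/v))$ parent configurations on average.

### 1.1 Related Work

Monotonicity in the noise is known to be *sufficient* for identification in several settings (Nasr-Esfahany et al., 2023; Gao & Zhao, 2024; Kawakami & Tian, 2026). It also underlies the effect decomposition of Triantafyllou et al. (2024b) and the progressive choice model of Filiz-Ozbay & Masatlioglu (2023). Our results go in the converse direction.

The closest work is that of Koch & Imai (2026). For a given restriction on the support of potential outcomes, they give a necessary and sufficient rank condition for identification. They also show that the identified expectations are those of functions that are additive on the support, a viewpoint we use in Lemma D.1. Goff (2024) gives a related criterion for instrumental variables, and Hashimoto et al. (2026) study particular identifying supports. These results decide whether a given restriction identifies a quantity. We consider arbitrary families of supports, as noise monotonicity itself requires, and determine what a pairwise identifying family must look like. To our knowledge, the resulting uniqueness and stability theorems are new.

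De Lara (2025) notes that countermonotonicity can hold for two parent values but not globally. Our uniqueness proof starts from the same parity obstruction. The Gumbel-max model (Oberst & Sontag, 2019) falls outside our results because it fixes the noise distribution. Lally et al. (2025) derive bounds instead of point identification.

We also borrow from combinatorics. Lemma E.1 adapts known facts about matchings and degree vectors in triangulations of a product of two simplices (Ardila & Billey, 2007; Postnikov, 2009). Our trees are known in biology as perfect phylogenies. The two-coordinate and binary cases of the tree structure in Lemma D.1 are classical (Estabrook & McMorris, 1977; Buneman, 1971).

## 2. Framework and Preliminaries

### 2.1 Structural Causal Models

We consider recursive structural causal models (SCMs) with finite domains and independent noise variables. Fix a variable $X=f(\mathbf{PA},U)$ whose domain $D$ has $m\ge2$ values, called *labels*. Its $k\ge 2$ parent configurations are called *rows* and are indexed by $[k]$.

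**Response types.** A noise value $u$ defines a *type* $x=(f(r,u))_{r\in[k]}\in D^k$ (Balke & Pearl, 1994). The distribution $\lambda$ of the random type $(X_r)_{r\in[k]}$ is the *response law* of $X$. Its marginals $p_1,\dots,p_k$ form the *kernel*. The observational distribution reveals $p_r$ when row $r$ has positive probability. A subscript $J\subseteq[k]$ denotes projection to the rows in $J$.

**Noise monotonicity.** Let $\le_1,\dots,\le_k$ be total orderings of $D$. Types $x,y$ *cross* in rows $r,s$ if $x_r<_ry_r$ and $x_s>_sy_s$. A law is *row-wise noise-monotonic* if no two types in its support cross. Equivalently, it can be generated from a numerical noise with each $f(r,\cdot)$ non-decreasing for $\le_r$. Triantafyllou et al. (2024a) use a single ordering for all rows.

Their Lemmas 4.4 and 4.5, applied after relabeling each row, give the following. For fixed orderings, every kernel has exactly one row-wise noise-monotonic law, and under this law

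$$P\Big(\bigwedge_{r\in J}X_r=a_r\Big)=\max\Big(0,\ \min_{r\in J}P(X_r\le_r a_r)-\max_{r\in J}P(X_r<_r a_r)\Big).\tag{1}$$

**Generic kernels.** A set $\Sigma\subseteq D^J$ is *spanning* if the kernels of the laws on $\Sigma$ form a full-dimensional set. Equivalently, $\sum_{r\in J}g_r(x_r)=0$ on $\Sigma$ forces every $g_r:D\to\mathbb R$ to be constant. Projections of spanning sets are spanning. A kernel is *generic* if every law with that kernel has spanning support. The non-generic kernels lie in finitely many hyperplanes.

### 2.2 Multi-Agent Markov Decision Processes

An MMDP-SCM has a variable for each state and each action up to a horizon $h$. An action depends on the current state, and the next state depends on the current state and actions. We allow policies and transitions to depend on time. In a two-agent *turn-based* model, the variables are $S_0,A_0,S_1,\dots,S_h$, and the agents choose the $A_t$ alternately.

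A query consists of a trajectory $\tau$, an action variable $B$ with an alternative value, a set $\mathbf N$ of effect agents, and a later outcome $Y=y$. It involves three worlds that share the same noise:

- The *factual* world is $\tau$.
- The *intervened* world sets $B$ to its alternative value.
- The *hybrid* world keeps $B$ factual. It copies the later actions of $\mathbf N$ from the intervened world and all other later actions from $\tau$.

The effect is

$$\text{cf-ASE}=P(Y=y\text{ in the hybrid world}\mid\tau)-\mathbb 1\{\tau(Y)=y\}.$$

A query is *supported* if $P(\tau)>0$ and the three worlds evaluate structural functions only at rows of positive observational probability.

By independence of the noise, the probability of any triple of trajectories is a product of factors like the left side of (1). Hence a supported query is identified whenever each $\lambda_J$ is determined by $(p_r)_{r\in J}$. We read Theorem 4.3 of Triantafyllou et al. (2024a) in this sense, with the orderings fixed in advance.

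## 3. Formalizing Functional Assumptions

**Definition 3.1 (Functional Assumption).** A functional assumption on $X$ is a set of permitted structural functions, each of which may be combined with any distribution on its noise domain. A set of types is *admissible* if one permitted function produces all of them. A law is *admissible* if its support is. Projections of admissible sets and laws are also called admissible.

In effect, a functional assumption is a family of subsets of $D^k$ that is closed under taking subsets. Examples include noise monotonicity, monotonicity in the parents, exclusion restrictions, and any fixed list of allowed types.

**Definition 3.2.** A functional assumption *fits* a kernel if some admissible law has that kernel. It is *universal* if it fits every kernel. It is *pairwise identifying* if, for all rows $r\ne s$, any two admissible laws with the same $p_r$ and $p_s$ give the same law to $(X_r,X_s)$.

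The next result shows that pairwise identification is needed to identify cf-ASE.

**Proposition 3.3.** *Fix the domains of a two-agent turn-based MMDP, each with at least two values. Let $X$ be $A_t$ or $S_{t+1}$, where $1\le t\le h-2$. Suppose a functional assumption on $X$ is not pairwise identifying. Then there are two MMDP-SCMs with the same observational distribution and a supported query such that:*

1. *$X$ satisfies the assumption in both models;*
2. *every other variable has at most one non-deterministic row;*
3. *cf-ASE equals $0$ in one model and $1$ in the other.*

By item 2, the response law of every other variable is determined by its kernel. These variables therefore satisfy every universal assumption, including noise monotonicity under any ordering.

## 4. Identifiability Results

We begin with a converse to the results of Triantafyllou et al. (2024a).

**Theorem 4.1.** *Let $k\ge3$. A functional assumption is universal and pairwise identifying if and only if there are orderings $\le_1,\dots,\le_k$ for which its admissible laws are exactly the row-wise noise-monotonic laws. If it also admits the set $\{(a,\dots,a):a\in D\}$, then the orderings coincide.*

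The last condition says that $X$ is allowed to ignore its parents. Under it, we recover exactly the original definition of noise monotonicity. In the setting of Proposition 3.3, with $k\ge3$, a universal functional assumption is therefore either row-wise noise monotonicity, or it cannot tell an effect of $0$ from an effect of $1$.

**Remark 4.2 (Three rows are needed).** Let $k=2$ and $m=3$. Admit a set if no label is both the first coordinate of an off-diagonal type and the second coordinate of one. The admissible laws are the maximal couplings, which exist and are unique on three labels. The diagonal is admissible, so any orderings would have to coincide, say as $1<2<3$. But the crossing set $\{(1,3),(2,2)\}$ is also admissible.

**Remark 4.3 (Unobserved rows matter).** Minimizing a generic linear cost over the laws with a given kernel defines a universal functional assumption, by complementary slackness. It determines $\lambda$ when *all* rows are observed. By Theorem 4.1, for $k\ge 3$ such a rule is either row-wise noise monotonicity, or its answer for some two rows depends on other rows. Those rows may be unobserved, for example under a deterministic policy.

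We now drop universality.

**Definition 4.4 (Tree Monotonicity).** A set of types $\Sigma$ is *tree-monotonic* if there is a tree with vertex set $\Sigma$ in which every level set $\{x\in\Sigma:x_r=a\}$ is connected.

Row-wise noise monotonicity is the case in which the tree is a path.

**Theorem 4.5.**

*(a) If $\Sigma$ is tree-monotonic, then among laws supported in $\Sigma$, each $\lambda_J$ is determined by $(p_r)_{r\in J}$.*

*(b) Conversely, let $\lambda$ be admissible for a pairwise identifying functional assumption, and let its kernel be generic. Then the support of $\lambda$ is tree-monotonic. Moreover, each $\lambda_J$ is the only admissible law on $D^J$ with marginals $(p_r)_{r\in J}$.*

**Example 4.6.** Let label $0$ be the clinician's no-op. Suppose the noise selects one preferred override $a\neq0$ and a propensity to use it. Formally, the events $\{X_r=a\}$, $r\in[k]$, are nested for each $a\ne0$, and events with different nonzero labels are disjoint. This resembles the unordered monotonicity of Heckman & Pinto (2018).

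The noise now ranges over a tree with one leg per override. The assumption fits exactly the kernels with $\sum_{a\ne0}\max_rp_r(a)\le1$. It identifies each $\lambda_J$ from its rows, because nested or disjoint events are jointly determined by their probabilities.

For $m\ge4$, no orderings express this assumption. On two rows it admits the set consisting of $(0,0)$ and all $(a,a)$ and $(a,0)$. The diagonal types force a common ordering. Two overrides lie on the same side of $0$, say $0<a<b$, and then $(a,a)$ and $(b,0)$ cross.

## 5. Stability

Theorem 4.5 leaves room for an assumption that combines many different trees and orderings, and so fits a large share of kernels while staying far from (1). Our main result rules this out. We measure sets of kernels by normalized Lebesgue measure.

**Theorem 5.1.** *There is an absolute constant $c$ with the following property. Let a pairwise identifying functional assumption fit a set of kernels of measure $v>0$. Draw a kernel uniformly from this set, and let $\lambda$ be its almost surely unique admissible law. There are orderings $\le_1,\dots,\le_k$, depending only on the assumption, such that*

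$$\mathbb E\Big[\min\big\{|E|:\ \lambda_{[k]\setminus E}\text{ is row-wise noise-monotonic for these orderings}\big\}\Big]\ \le\ c\,m\log\frac ev .$$

Every counterfactual factor that avoids the rows in $E$ is then given by (1). For a policy, the exceptional rows are $O(|\mathcal A|\log(e/v))$ states on average, however large the state space is. For a transition with $k=|\mathcal S||\mathcal A|$ and $m=|\mathcal S|$, they are an $O(\log(e/v)/|\mathcal A|)$ fraction of the state-action pairs.

Equivalently, suppose an assumption departs from every fixed choice of orderings on a constant fraction of the rows, on average. Then it fits only an $e^{1-\Omega(k/m)}$ fraction of kernels.

**Remark 5.2 (The logarithm is optimal).** Let $m=2$, and split $k=3n$ rows into three equal groups. Require the events $\{X_r=1\}$ to be nested within groups and disjoint across groups. This assumption is pairwise identifying. It fits the kernels whose three group maxima of $p_r(1)$ sum to at most $1$, so $v=(n!)^3/(3n)!\ge3^{-k}$.

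Two rows from different groups need opposite orderings, and three rows cannot be pairwise opposite. Hence a whole group must be deleted, which is at least $\log(1/v)/(3\log3)$ rows.

## 6. Conclusion

Among pairwise identifying functional assumptions on a variable with at least three rows, row-wise noise monotonicity is the only universal one. Refutable alternatives exist, and at generic kernels they are described by trees. Those that differ from noise monotonicity on many rows fit very few kernels. An auditor who rejects orderings must therefore accept a refutable model, restrict the noise distribution, rely on rows that the query never visits, or give up point identification.

**Future work.** We do not know whether the factor $m$ in Theorem 5.1 is necessary. That theorem also averages over uniformly drawn kernels, so it says nothing about special families such as sparse or factored transitions. Assumptions that jointly constrain several mechanisms are likewise outside our analysis.

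## A. List of Appendices

- Appendix B proves Proposition 3.3.
- Appendix C proves Theorem 4.1.
- Appendix D proves a structure lemma and Theorem 4.5.
- Appendix E proves Theorem 5.1.

The *pair graph* of a set $\Sigma$ in rows $r,s$ is the bipartite graph on two copies of $D$ with edges $(x_r,x_s)$, $x\in\Sigma$. Under a pairwise identifying assumption, **the pair graphs of admissible sets are acyclic**. Otherwise, the uniform laws on the two alternating matchings of a cycle would be admissible and distinct, with equal marginals.

## B. Proof of Proposition 3.3

Take two admissible laws with the same marginals in rows $r,r'$ but different joint laws there. The difference of these joint laws is a nonzero matrix with zero row and column sums, so it contains a cycle with alternating signs. This gives $n\ge2$, distinct labels $a_1,\dots,a_n$ and distinct labels $b_1,\dots,b_n$ such that the first law charges every $(a_i,b_i)$ and the second charges every $(a_i,b_{i+1})$, with indices modulo $n$.

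From each law, choose one type above each of its $n$ pairs. Let $\lambda^1$ and $\lambda^2$ be uniform on the chosen types. These laws are admissible and have the same $p_r$ and $p_{r'}$. Under $\lambda^i$, the event $X_r=a_1$ implies $X_{r'}=b_i$. Choose $b\in\{b_1,b_2\}$ with $b\ne a_1$. The two models will differ only in the law of $X$.

**Before $X$.** Make everything deterministic except one action $B$, which is uniform on two values at the only reachable state. Let the first value lead to row $r$ of $X$, and the second to row $r'$. If $X=S_{t+1}$ and the two rows have the same state, take $B=A_t$. Otherwise take $B=A_{t-1}$ and let it select $S_t$. In the latter case, if $X=S_{t+1}$, a deterministic policy supplies the required $A_t$.

**After $X$.** If $X=A_t$, let $S_{t+1}$ record whether $X=b$. In both cases there is now a state $s^+$ such that $S_{t+1}=s^+$ exactly when $X=b$. Let $s^0\neq s^+$ be the state reached when $X=a_1$. Let $A_{t+1}$ be $1$ at $s^+$, uniform on $\{0,1\}$ at $s^0$, and $0$ elsewhere. Let $Y=S_{t+2}$ record $A_{t+1}$, and make all later variables deterministic.

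Only rows $r$ and $r'$ of $X$ are reachable, so the observational distributions agree.

Let $\tau$ have the first value of $B$, with $X=a_1$ and $A_{t+1}=0$. Intervene with the second value of $B$, let $\mathbf N$ contain only the agent who moves at time $t+1$, and let $y=1$. The hybrid world follows $\tau$ up to $S_{t+1}=s^0$ and then copies $A_{t+1}$ from the intervened world. At $s^0$ the factual noise yields action $0$, so the copied action is $1$ exactly when $X_{r'}=b$. Hence cf-ASE equals $\mathbb 1\{b_i=b\}$ under $\lambda^i$. The query is supported, because both values of $B$ and both actions at $s^0$ have positive probability. ∎

## C. Proof of Theorem 4.1

Sufficiency follows from Section 2.1. For necessity, consider a universal, pairwise identifying assumption.

**Step 1: Signs.** A *coin* is a triple $e=(r;a,b)$ with $a\ne b$. Let $e'=(s;a',b')$ be a coin in another row. By universality, some admissible law makes $X_r$ uniform on $\{a,b\}$ and $X_s$ uniform on $\{a',b'\}$. Its pair graph is acyclic, so the two fair coins are perfectly matched. By pairwise identification, the matching does not depend on the law.

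Set $\chi(e,e')=1$ if $a$ is matched to $a'$, and $\chi(e,e')=-1$ otherwise. This sign is symmetric, and it flips when a coin is reversed. Three coins in distinct rows can be realized by one admissible law, so

$$\chi(e,e')\,\chi(e',e'')\,\chi(e,e'')=1.\tag{2}$$

Fix coins $e_1,e_2$ in rows $1,2$ with $\chi(e_1,e_2)=1$. Put $\theta(e)=\chi(e_1,e)$ for $e$ outside row $1$, and $\theta(e)=\chi(e_2,e)$ for $e$ in row $1$. Then $\chi(e,e')=\theta(e)\theta(e')$ in every case:

- If neither coin is in row $1$, apply (2) with $e_1$.
- If $e$ is in row $1$ and $e'$ is outside rows $1,2$, apply (2) with $e_2$ and use the first case.
- If the coins are in rows $1$ and $2$, apply (2) with a coin in row $3$ and use the first two cases.

**Step 2: Orderings.** Write $a<_rb$ when $\theta(r;a,b)=1$. For $a\ne b$, exactly one of $a<_rb$ and $b<_ra$ holds.

Let $x,y$ lie in an admissible set and differ in both rows $r$ and $s$. The uniform law on $\{x,y\}$ is admissible, so $\chi((r;x_r,y_r),(s;x_s,y_s))=1$. Thus $x_r<_ry_r$ if and only if $x_s<_sy_s$. In other words, no admissible set contains a crossing.

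Suppose $a<_rb<_rc<_ra$. Take an admissible law with $X_r$ uniform on $\{a,b,c\}$ and $X_s$ uniform on two labels $a'<_sb'$. Let $L$ and $L'$ be the sets of labels of row $r$ that occur together with $a'$ and $b'$, respectively. Both have at least two elements, because $1/2>1/3$. For each $\ell\in L$, the absence of crossings forces $L'$ to consist of $\ell$ and its successor in the cycle. This cannot hold for two different $\ell$. Hence $<_r$ is transitive.

**Step 3: Conclusion.** Every admissible law is row-wise noise-monotonic for these orderings. Each kernel has only one such law, so by universality all of them are admissible. Finally, if two of the orderings disagree on $a,b$, then $(a,\dots,a)$ and $(b,\dots,b)$ cross. ∎

## D. Proof of Theorem 4.5

A function on $\Sigma\subseteq D^J$ is *additive* if it has the form $\sum_rg_r(x_r)$. A *fibre of direction $r$* is a maximal set of at least two types of $\Sigma$ that agree outside row $r$. Put

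$$M_j=\frac{(j(m-1))!}{((m-1)!)^j}.$$

**Lemma D.1.** *Let $\Sigma\subseteq D^J$ be spanning with acyclic pair graphs, and let $j=|J|$.*

1. *Every function on $\Sigma$ is additive, and $|\Sigma|=j(m-1)+1$.*
2. *Choose any spanning tree on each fibre. Their union is a tree on $\Sigma$ in which every level set is connected.*
3. *The kernels of laws on $\Sigma$ form a simplex of measure $1/M_j$.*

*Proof.* (1) Each pair graph is connected. Otherwise, the indicator functions of one component would give a relation $g_r(x_r)-g_s(x_s)=0$ with a non-constant term. So each pair graph is a tree.

Every function on the edges of a bipartite tree can be written as $g(a)+g'(b)$, by solving outward from a root. Hence products of additive functions are additive. The indicator of a single type is such a product, so all functions are additive. Since $\Sigma$ is spanning, the additive functions have dimension $j(m-1)+1$.

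(2) By part 1, deleting row $r$ reduces the number of types by $m-1$. So we have chosen $m-1$ edges in each direction, and $|\Sigma|-1$ edges in total.

Suppose they contain a cycle, and orient it. Let $\mu_r$ be the sum of the signed measures $\delta_y-\delta_x$ over its edges $x\to y$ of direction $r$. The measure $\mu_r$ has zero marginal in every row other than $r$. Since $\sum_r\mu_r=0$, it also has zero marginal in row $r$. Part 1 then gives $\mu_r=0$. The edges of direction $r$ form a forest, so the cycle uses none of them. This holds for every $r$, which is a contradiction.

The union is therefore a tree. Removing its $m-1$ edges of direction $r$ leaves $m$ components, and $x_r$ is constant on each. All $m$ labels occur in row $r$, so these components are the level sets.

(3) The edges of direction $r$ form a tree on the $m$ labels of that row. Their difference vectors are thus a basis of the lattice of integer vectors with sum zero. Hence the simplex is unimodular, with lattice volume $1/(j(m-1))!$. The space of all kernels has lattice volume $((m-1)!)^{-j}$. ∎

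*Proof of Theorem 4.5.* (a) The types with a given projection to $J$ form an intersection of subtrees, which is a subtree. Contracting these subtrees gives a tree on $\Sigma_J$ with connected level sets. A leaf differs from its neighbor in some row $r\in J$, so it is the only type with its label in that row. Its mass can be read from $p_r$. Remove the leaf, subtract its mass from the marginals, and repeat.

(b) The support $\Sigma$ of $\lambda$ is spanning, so it is tree-monotonic by Lemma D.1. Let $\lambda'$ be an admissible law on $D^J$ with the same marginals as $\lambda_J$. Then it also has the same pair laws. Hence $\Sigma_J\cup\operatorname{supp}\lambda'$ is spanning and has acyclic pair graphs. All functions on this set are additive, so $\lambda'=\lambda_J$. ∎

## E. Proof of Theorem 5.1

Fix a pairwise identifying functional assumption. We will reveal a block of rows and count the ways to add one more row. When $v$ is not too small, this count is nearly as large as possible. We show that this forces the revealed tree to be almost a path, and forces the new row to follow that path in a fixed order.

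We write $J+q$ for $J\cup\{q\}$. All constants in $O(\cdot)$ are absolute.

### E.1 Supporting Lemmas

Let $\sigma\subseteq D^J$ be admissible and spanning, with $j=|J|$. We call its $n=j(m-1)+1$ types *cells*. For $q\notin J$, an *extension* is an admissible spanning set $T\subseteq D^{J+q}$ with $T_J=\sigma$.

View $T$ as a bipartite graph between cells and labels. By Lemma D.1 it is connected and has $n+m-1$ edges, so it is a spanning tree. Its *cut multiset* contains each cell $z$ with multiplicity $\deg_T(z)-1$, and has size $m-1$.

**Lemma E.1.** *(a) Two perfect matchings between the same $m$ cells and $D$, each contained in some extension, are equal. (b) An extension is determined by its cut multiset. It is also determined by its vector of label degrees.*

*Proof.* Consider an admissible law on $\sigma\times D$. Its cell marginal and label marginal determine the law of $(X_r,X_q)$ for every $r\in J$. The indicator of a cell is additive on $\sigma$, so these pair laws determine the whole law. Applying this to uniform laws on matchings gives (a).

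For (b), root $T$ at a cell and put unit mass on the edge from each label to its parent. Sum over all $n$ roots. The resulting measure has support exactly $T$. It gives mass $n$ to each label and mass $n(\deg_T(z)-1)+1$ to cell $z$. After normalizing, we see that the cell degrees determine $T$. Exchanging the roles of cells and labels proves the other claim. ∎

The number of possible cut multisets, and also of possible label-degree vectors, is

$$K_j=\binom{n+m-2}{m-1}=\binom{(j+1)(m-1)}{m-1}=\frac{M_{j+1}}{M_j}.$$

Ratios of binomial coefficients give the following bound.

**(F)** At most a fraction $(j+1)^{-i}$ of the multisets contain a given cell at least $i$ times. At most the same fraction of the label-degree vectors have $i$ given entries equal to $1$.

Two types are *neighbors* if they differ in exactly one row. By Lemma D.1, the incidence graph $\Gamma$ between the cells and the fibres of $\sigma$ is a tree. A cell is *regular* if it lies in exactly two fibres, both of size two. Removing a regular cell from $\Gamma$ splits the other cells into two *sides*. The cell has one neighbor on each side, and cells on opposite sides are never neighbors.

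A pair $(r,a)$ with $r\in J$ is *private* if exactly one cell has label $a$ in row $r$.

**Lemma E.2.** *If $\sigma$ has $\ell$ private pairs, then it has at most $4\ell$ irregular cells.*

*Proof.* A leaf of $\Gamma$ is a cell that lies in a single fibre. Level sets are connected, so its label in the direction of that fibre is private. Hence $\Gamma$ has at most $\ell$ leaves, and its nodes of degree at least three have total degree at most $3\ell$. An irregular cell is a leaf, such a node, or adjacent in $\Gamma$ to such a node. ∎

In an extension, two cells share at most one label. Also, the cells carrying a given label are connected through neighbors, by Lemma D.1. So at a regular cell, every label of degree at least two is shared with one of the two neighbors. In particular, **a repeated cut at a regular cell forces a label of degree one.**

A set $C$ of $m-1$ regular cells is *clean* if it is the cut multiset of an extension $T$ with no label of degree one.

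**Lemma E.3.**

*(a) If $C$ is clean, then $w\in C$ separates two cells in $T$ if and only if it separates them in $\Gamma$.*

*(b) Let $W$ be a set of $m-2$ regular cells. The cells $z\notin W$ for which $W+z$ is clean lie on one path of $\Gamma$.*

*(c) Let a clean set $w_1<\dots<w_{m-1}$ lie on an oriented leaf-to-leaf path of $\Gamma$. Then there is an ordering $a_1<\dots<a_m$ of $D$ such that $w_i$ carries $a_i$ and $a_{i+1}$. Cells on its left side carry only labels up to $a_i$, and cells on its right side carry only labels from $a_{i+1}$ on. Two clean sets on this path that differ by one exchange have the same ordering.*

*Proof.* (a) The two labels of $w$ are shared with different neighbors, and neither is shared with both. By connectedness, no label occurs on both sides of $w$. So the two components of $T-w$ correspond to the two sides.

(b) Take three such cells $z_1,z_2,z_3$, with extensions $T_1,T_2,T_3$. For $l\ne i$, root $T_i$ at its leaf $z_l$ and match each label to its parent. This is a perfect matching between $W+z_i+z_l$ and $D$. Let $\operatorname{sgn}(i,l)$ be its sign when the cells are listed as $(W,z_i,z_l)$, for fixed listings of $W$ and $D$. Lemma E.1(a) gives

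$$\operatorname{sgn}(i,l)=-\operatorname{sgn}(l,i).$$

Let $\{i,l,l'\}=\{1,2,3\}$, and let $\nu_i$ count the cuts on the path from $z_l$ to $z_{l'}$ in $T_i$. Moving the root from $z_l$ to $z_{l'}$ cyclically permutes the $\nu_i+1$ labels on this path. Therefore

$$\operatorname{sgn}(i,l)\operatorname{sgn}(i,l')=(-1)^{\nu_i}.$$

Multiplying over $i$ shows that $\nu_1+\nu_2+\nu_3$ is odd. By (a), $\nu_i$ counts the cells of $W+z_i$ that separate $z_l$ from $z_{l'}$ in $\Gamma$. Each cell of $W$ has two sides, so it separates zero or two of the three pairs. Hence some $z_i$ separates the other two. Since this holds for every triple, all the cells in question lie on the path between two of them at maximum distance.

(c) Let $L_i$ be the set of labels on the left side of $w_i$, and put $L_0=\emptyset$ and $L_m=D$. By the proof of (a), the right side of $w_i$ carries no label of $L_i$, and $w_i$ carries one label inside $L_i$ and one outside. The outside label lies in $L_{i+1}$. So $L_0\subsetneq\dots\subsetneq L_m$, and each step adds a single label, which we call $a_i$. The inside label of $w_i$ is not in $L_{i-1}$, so it is $a_i$.

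Now add one more regular cell of the path, and list the $m$ cells as $z_1<\dots<z_m$. The extension contains the matching $z_i\mapsto a_i$. The last claim follows from Lemma E.1(a). ∎

A *staircase* for orderings $(o,o')$ is a maximal chain of $D\times D$ in their product order. There are $M_2$ staircases. They are spanning trees, in bijection with the degree vectors on either side. We call $(o,o')$ *dominant* for rows $(r,s)$ if more than $3/4$ of its staircases are admissible on these rows.

**Lemma E.4.** *A dominant pair is unique up to reversing both orderings.*

*Proof.* By Lemma E.1, at most $M_2$ spanning trees are admissible on two given rows. So two dominant pairs share more than $M_2/2$ staircases.

The non-leaf vertices of a staircase form a path, which the chain traverses from one end to the other. The tree therefore determines the two orderings, up to the direction of traversal and permutations of leaves with a common neighbor.

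Suppose the second pair is neither the first nor its reversal. Among the consecutive labels of the first pair of orderings, some two are then inverted by the second pair, and some two are not. In a shared staircase traversed in the same direction, the two inverted labels must be leaves. In one traversed in the opposite direction, the other two must be leaves. By (F) with $j=1$, each case covers at most $M_2/4$ staircases, a contradiction. ∎

Finally, we recall the Gibbs variational inequality. Let $Z$ take values in a set of size $K$, with *deficiency* $d=\log K-H(Z)$. For every function $g$,

$$\mathbb E\,g(Z)\le d+\log\Big(\frac1K\sum_ze^{g(z)}\Big).\tag{3}$$

In particular, a subset $Q$ of density $\beta$ satisfies

$$P(Z\in Q)\le d+\log(1+(e-1)\beta)\le d+2\beta.\tag{4}$$

Also, $Z$ takes at least $e^{-d}K\ge(1-d)K$ values.

### E.2 Proof of the Theorem

Put $\Lambda=\log(1/v)$ and $\varepsilon=m(1+\Lambda)/k$. We must delete $O(\varepsilon k)$ rows in expectation. We may assume $k\ge100m$, since otherwise we can delete all rows.

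By Theorem 4.5(b) and Lemma D.1(3), there are exactly $vM_k$ admissible spanning subsets of $D^k$, and the support $\Sigma$ of $\lambda$ is uniform among them.

**Step 1: Choosing a block.** Let $\delta_i$ be the average of $\log K_i-H(\Sigma_{J+q}\mid\Sigma_J)$ over sets $J$ of size $i$ and rows $q\notin J$. Lemma E.1 gives $\delta_i\ge0$. The chain rule gives

$$\sum_{i=1}^{k-1}\delta_i=\log M_k-H(\Sigma)=\Lambda.$$

So we can fix $j\in[k/4,k/3]$ with $\delta_{j-1}+\delta_j+\delta_{j+1}=O(\Lambda/k)$. Let $J$ be a uniform $j$-set independent of $\Sigma$. Put $\sigma=\Sigma_J$, and let $\iota$ be its number of irregular cells.

For $r\in J$, the private pairs in row $r$ are the labels of degree one in $\sigma$, viewed as an extension of $\Sigma_{J\setminus\{r\}}$. Let $\ell_r$ count them. By (F), the average of $2^{\ell_r}$ over all label-degree vectors is at most $(1+1/j)^m$. Applying (3) conditionally and summing over $r$ gives

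$$(\log2)\,\mathbb E\sum_{r\in J}\ell_r\le j\delta_{j-1}+m.$$

By Lemma E.2, $\mathbb E\,\iota=O(m+\Lambda)$.

**Step 2: Most rows follow one path.** For each $\sigma$, fix an oriented leaf-to-leaf path of $\Gamma$ with the largest number of regular cells. Let $R$ be the set of regular cells on this path.

Fix $J$, $\sigma$ and $q\notin J$. Write $K=K_j$, and put

$$d=\log K-H(\Sigma_{J+q}\mid\Sigma_J=\sigma),\qquad \eta=md+\frac{m+\iota}{j}.$$

By Step 1, $\mathbb E\,\eta=O(\varepsilon)$ for a uniform $q\notin J$.

We will choose an ordering $o_q(\sigma)$, and call row $q$ *standard* if its cut multiset is a clean subset of $R$ with that ordering. We claim that the choice can be made so that

$$P(q\text{ is not standard}\mid\sigma)\le29\eta.\tag{5}$$

If $\eta>1/16$, any choice works. So assume $\eta\le1/16$.

*Counting sets that are not clean.* At most $dK$ multisets belong to no extension. By Lemma E.1(b), at most $K-\binom{n-2}{m-1}$ extensions have a label of degree one.

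By (F), at least $K-\binom n{m-1}-K\iota/j^2$ multisets repeat a regular cell. All but at most $dK$ of them belong to an extension, and each of these extensions has a label of degree one. Subtracting, the number of extensions with a label of degree one and no repeated cut is at most

$$\binom n{m-1}-\binom{n-2}{m-1}+\frac{K\iota}{j^2}+dK\ \le\ K\Big(\frac2j+\frac\iota{j^2}+d\Big).$$

Here the difference of binomial coefficients counts the sets that meet two given cells, and we bounded it by (F). Since $\iota\le j$, at most $K(3/j+2d)\le3K\eta/m$ sets of $m-1$ regular cells are not clean.

*Most cells lie in $R$.* By (F), at most a fraction $\iota/j+n/j^2\le\eta$ of the multisets contain an irregular cell or a repetition. So there are at least $K/2$ sets of $m-1$ regular cells, and at most a fraction $6\eta/m$ of them are not clean.

By averaging, some set $W$ of $m-2$ regular cells has at most $6\eta n/m\le6\eta j$ regular completions that are not clean. By Lemma E.3(b), its clean completions lie on one path. The choice of $R$ then gives

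$$n-|R|\le\iota+m+6\eta j\le7\eta j.$$

By (F), all but a fraction $8\eta\le1/2$ of the multisets are subsets of $R$. Among these subsets, at most a fraction $6\eta/m$ are not clean.

*Most subsets give the same ordering.* Draw two independent uniform $(m-1)$-subsets $C,C'$ of $R$. Transform $C$ into $C'$ by exchanging elements of $C\setminus C'$ for elements of $C'\setminus C$, one at a time and in random order. Pad the sequence with copies of $C'$ so that it has $m$ terms. By symmetry, each term is uniform.

With probability at least $1-6\eta$, all terms are clean. In that case $C$ and $C'$ have the same ordering, by Lemma E.3(c). A collision probability is at most the largest atom, so a single ordering is shared by at least a fraction $1-6\eta$ of the subsets. Call it $o_q(\sigma)$.

The non-standard multisets now have density at most $14\eta$, and (4) gives (5).

**Step 3: Standard rows do not cross.** Let $r,s\notin J$ be standard. Suppose that $x,y\in\Sigma$ satisfy $x_r<y_r$ and $x_s>y_s$ in the orderings $o_r(\sigma)$ and $o_s(\sigma)$.

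By Lemma E.3(c), row $r$ has a cut $w$ such that $x_J$ is at or left of $w$, and $y_J$ is at or right of $w$. Row $s$ has a cut $w'$ with the opposite property. This forces $w=w'=x_J=y_J$. Let $a<a'$ and $b<b'$ be the labels of $w$ in rows $r$ and $s$. Then $x$ and $y$ give the edges $(a,b')$ and $(a',b)$ of the pair graph.

The neighbor graph of $\Sigma$ is connected, and the edge from $w$ to its left neighbor is a bridge in the neighbor graph of $\sigma$. So two neighboring types of $\Sigma$ project onto this edge. They agree outside $J$, so both carry $(a,b)$ in rows $r,s$. The same argument on the right shows that $(a',b')$ occurs above $w$. The pair graph then has a four-cycle, a contradiction.

**Step 4: The orderings are usually dominant.** Fix $J$, $\sigma$ and distinct rows $r,s\notin J$. Encode $\Sigma_{J+r+s}$ by the cut multiset of $r$ over $\sigma$ and the cut multiset of $s$ over $\Sigma_{J+r}$. This is an injective encoding into a set of size $K_jK_{j+1}$. Its conditional deficiency $d'$ has mean $\delta_j+\delta_{j+1}$.

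Let $\mathcal G$ be the event that $r$ and $s$ are standard and have disjoint cut sets over $\sigma$.

Suppose both rows are standard but share a cut $w$. As in Step 3, the pairs $(a,b)$ and $(a',b')$ occur above $w$. The types of $\Sigma_{J+r+s}$ above $w$ are connected, being an intersection of subtrees, so a third pair occurs too. Hence the cut multiset of $s$ over $\Sigma_{J+r}$ meets one of the $2(m-1)$ cells above the cuts of $r$. By (F), such codes have density at most $2m/j$. Together with (4) and (5), this shows that $P(\mathcal G^c\mid\sigma)$ has mean $O(\varepsilon)$.

On $\mathcal G$, the two cut sets determine $\Sigma_{J+r+s}$, because each cell has a single label in at least one of the two rows. Their interleaving along the path specifies a staircase for $(o_r(\sigma),o_s(\sigma))$. This staircase is contained in $\Sigma_{\{r,s\}}$, so it is admissible.

There are at most $K_j^2\le K_jK_{j+1}$ ordered pairs of disjoint $(m-1)$-subsets of $R$, and all $M_2$ interleavings are equally frequent among them. If $(o_r(\sigma),o_s(\sigma))$ is not dominant, the codes in $\mathcal G$ therefore have density at most $3/4$. The first inequality in (4) then gives $P(\mathcal G\mid\sigma)\le d'+5/6$, that is, $d'+P(\mathcal G^c\mid\sigma)\ge1/6$. By Markov's inequality, over random $J$, $\Sigma$ and $r,s\notin J$,

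$$P\big((o_r(\sigma),o_s(\sigma))\text{ is not dominant for }(r,s)\big)=O(\varepsilon).\tag{6}$$

**Step 5: Fixing the orderings.** Dominance depends only on the assumption. Apply (6) to three random rows outside $J$. It follows that all but an $O(\varepsilon)$ fraction of the triples of rows have three orderings that are pairwise dominant. Fix a row $r_0$ for which this remains true among the triples that contain $r_0$.

From each ordering of $D$ and its reversal, designate one as canonical. By Lemma E.4, for $r\neq r_0$ there is at most one dominant pair for $(r_0,r)$ whose first member is canonical. Let $\le_r$ be its second member. If there is no such pair, or if $r=r_0$, choose $\le_r$ arbitrarily. Then $(\le_r,\le_s)$ is dominant for all but an $O(\varepsilon)$ fraction of the pairs of rows.

By (6) and Lemma E.4, with probability $1-O(\varepsilon)$ the pair $(o_r(\sigma),o_s(\sigma))$ equals $(\le_r,\le_s)$ or its simultaneous reversal. Given $J$ and $\sigma$, pick the row $r\notin J$ for which this fails for the fewest $s\notin J$. Delete $r$, those rows $s$, and all non-standard rows outside $J$. The expected number of deleted rows is $O(\varepsilon k)$.

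On the remaining rows outside $J$, the orderings $o_s(\sigma)$ either all equal $\le_s$ or are all its reversal. By Step 3, no two of these rows have a crossing under the fixed orderings.

Finally, carry out this deletion for three disjoint random blocks $J$ of size $j$. Every pair of rows avoids at least one block, so no crossing remains. The expected total number of deleted rows is $O(\varepsilon k)=O(m\log(e/v))$. ∎
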